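\documentclass[journal]{IEEEtran}
\usepackage{mathtools,amssymb,amsthm,enumitem,array,cite}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newenvironment{proofsketch}{\begin{IEEEproof}[Proof sketch]}{\end{IEEEproof}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\Lopt}{\bar L_{\mathrm{opt}}}

\begin{document}

\title{An Elementary Proof of the Index-Based Threshold Policy for Multimodal Remote Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a receiver that infers a target from several data modalities sharing one channel. Its inference error is an arbitrary function of the Age of Information (AoI) vector. For two modalities, Zhang, Sun, and Ji proved that an optimal switching policy compares an index of each modality with a common threshold. Their proof combines the theory of average-cost semi-Markov decision processes (SMDPs) with an induction. We prove the full theorem in three short paragraphs that use neither. The main step is an identity that splits the excess cost of one scheduling round into one term per modality. We also give direct proofs of the results that connect the theorem to the original scheduling problem. For any number of modalities, replaying an optimal schedule from another initial state proves their equivalence theorem. For two modalities, appending two transmissions turns any finite schedule into a sequence of complete rounds, which yields the optimal value over all history-dependent randomized policies. No outside result is used.
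\end{abstract}

\section{Introduction}

In \emph{remote inference}, a predictor tracks a changing target using features sent by distant sensors. When a camera and a LiDAR share a channel, for example, the data of one grow stale while the other transmits. Staleness is measured by the Age of Information (AoI)~\cite{kaul}. Under stationarity and independence assumptions, the expected inference error is a function of the AoI, and this function need not be monotonic~\cite{shishersun}.

Zhang, Sun, and Ji~\cite{zsj} studied the resulting scheduling problem with an arbitrary error function and unequal transmission and preprocessing times. They reduced it to a problem in which decisions are taken only at modality switches~\cite[Theorem~1]{zsj}. Their main theorem~\cite[Theorem~2]{zsj} solves the reduced problem for two modalities. Each modality is served until its index reaches a threshold, which is the same for both and is the unique root of an explicit function.

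Their derivation uses existence, optimality, and uniqueness results for semi-Markov decision processes (SMDPs). The AoI dynamics, however, are deterministic. This suggests the following question:

\emph{Can the threshold structure and its optimality be read directly from the cost of a schedule?}

We show that they can. Our contributions are as follows.

\begin{itemize}
\item We prove all three assertions of the main theorem (Theorem~\ref{thm:main}) from the definition of the index and one identity, Eq.~\eqref{eq:key}. The proof also shows that the Bellman equation has a solution. It depends on no other result, in this paper or elsewhere.

\item We prove the equivalence theorem for any number of modalities (Theorem~\ref{thm:equivalence}) with a single policy construction. The key is to show first that the optimal value does not depend on the initial state.

\item For two modalities, we bound the cost of every sample path from below by completing it to whole rounds. This shows that the threshold policy or a fixed-modality policy is optimal among all policies (Proposition~\ref{prop:all}), without an existence theorem for stationary optimal policies.
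\end{itemize}

\section{Related Work}

\begin{table*}[t]
\centering
\caption{Comparison of the two derivations. Numbers in the middle column refer to~\cite{zsj}.}
\label{tab:compare}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|L{3.9cm}|L{7.2cm}|L{5.3cm}|}
\hline
\textbf{Claim} & \textbf{Zhang, Sun, and Ji} & \textbf{This work}\\
\hline
Index formula & Induction on the stopping point (Appendix~E) & One comparison with the smallest minimizer\\
\hline
Optimal decisions & Unichain property (Lemma~4) and the SMDP theorem of~\cite{yushkevich} (Proposition~1) & Equality case of Eq.~\eqref{eq:key}\\
\hline
Threshold is the unique root & Bellman equation and the uniqueness theorem of~\cite{sf} (Appendix~D) & Sign of Eq.~\eqref{eq:key}\\
\hline
Equivalence of the two problems & Three policy constructions, recurrent cycles, and separate optimality arguments (Appendix~C) & Lemma~\ref{lem:forget} and one construction\\
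\hline
Optimality among all policies for two modalities & Existence via~\cite{yushkevich} (Lemma~2), the fixed-modality case (Lemma~3), and equivalence (Theorem~1) & Append two transmissions and cut into rounds\\
\hline
\end{tabular}
\end{table*}

\textbf{Index and threshold policies.}
Shisher and Sun~\cite{shishersun} obtained a threshold policy for one source with a non-monotonic AoI penalty and related its index to the Gittins index. The index of~\cite{zsj} has the same form. Minimizing a ratio by finding the root of a parametric minimum is a classical device of fractional programming~\cite{dinkelbach}. We use this device and include its short justification.

\textbf{Periodic schedules for multiple sources.}
Shi and Zhang~\cite{shizhang} constructed an optimal periodic schedule for two Gauss--Markov systems. Jhunjhunwala and Moharir~\cite{jm} reduced AoI scheduling over reliable channels to a minimum average cost cycle problem. Tripathi and Modiano~\cite{tm} studied sums of non-decreasing penalties, using in particular the splitting of a cycle into shorter cycles. For two correlated sources with unit transmission times, Shisher \emph{et al.}~\cite[Theorem~1]{stcb} described an optimal cyclic schedule by a cost-to-length ratio, the counterpart of our Eq.~\eqref{eq:J}. In Kalman filtering, Zhao \emph{et al.}~\cite{zhao} showed that the optimal scheduling cost is independent of the initial covariance. Lemma~\ref{lem:forget} is an easy analogue for AoI.

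The closest work is~\cite{zsj}, to which the model and the statements of both theorems belong. Proposition~\ref{prop:all} also follows from its results. We retain several of its elementary steps: clearing the denominator of the index, adding the two Bellman equations, noting that each age either resets or saturates, and steering a switching policy along shortest paths. Our contribution is the shorter derivation summarized in Table~\ref{tab:compare}.

\section{System Model and Problem Formulation}

In this section, we recall the model of~\cite{zsj} and show that it forgets its initial state. We write $\mathbb N=\{0,1,\dots\}$ and $x\wedge y=\min\{x,y\}$.

\subsection{Age of Information}

There are $M\ge2$ modalities, and time is slotted. Modality $m$ has an integer transmission time $T_m\ge1$ and an integer preprocessing time $T_m^{\mathrm{pre}}\ge0$. Its features therefore arrive with age $r_m\coloneqq T_m^{\mathrm{pre}}+T_m$.

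A \emph{schedule} is a sequence $d_0,d_1,\dots$ of modalities, sent back to back from time $0$. Transmission $i$ is delivered at time $D_i=T_{d_0}+\dots+T_{d_i}$. The AoI of modality $m$ is truncated at an integer $K_m\ge r_m$ and obeys
\begin{equation}\label{eq:aoi}
\Delta_m(t)=
\begin{cases}
r_m & \text{if } t=D_i,\ d_i=m,\\
(\Delta_m(t-1)+1)\wedge K_m & \text{otherwise.}
\end{cases}
\end{equation}
The AoI vector $\bD(t)$ lies in $\mathcal K\coloneqq\prod_m\{1,\dots,K_m\}$. Let $K\coloneqq\max_mK_m$.

\subsection{Problem Formulation}

\textbf{Cost function:} Slot $t$ costs $L(\bD(t))$, where the inference error $L:\mathcal K\to\mathbb R$ is arbitrary. Let $\alpha\coloneqq\max_{\mathcal K}|L|$.

\textbf{Scheduling policy:} A policy picks each $d_i$, possibly at random, from the AoI vectors and decisions seen so far. Let $\Pi$ be the set of all policies. A policy is \emph{stationary} if $d_i$ is a fixed deterministic function of the AoI vector at the start of transmission $i$.

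\textbf{Objective:} The original problem is
\begin{equation}\label{eq:problem}
\Lopt(\bd)\coloneqq\inf_{\pi\in\Pi}\limsup_{T\to\infty}\frac1T\,
\mathbb E_{\pi,\bd}\Bigl[\sum_{t=0}^{T-1}L(\bD(t))\Bigr],
\end{equation}
where $\bd=\bD(0)$ is the initial AoI vector.

\subsection{Independence of the Initial State}

\begin{lemma}\label{lem:forget}
Two AoI processes driven by the same schedule agree at all times $t\ge K$. Consequently, $\Lopt(\bd)$ is a constant, denoted by $\Lopt$.
\end{lemma}
\begin{IEEEproof}
Let $t\ge K$. If modality $m$ has been delivered by time $t$, its latest delivery determines $\Delta_m(t)$. Otherwise, $\Delta_m(t)=K_m$. This proves the first claim.

A scheduler started at $\bd$ can simulate any policy started at $\bd'$ and copy its decisions. The two total costs differ by at most $2\alpha K$ over any horizon. Hence, $\Lopt(\bd)\le\Lopt(\bd')$ for all $\bd,\bd'$.
\end{IEEEproof}

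\section{Problem Reformulation}

We next recall the reformulated problem of~\cite{zsj} and deduce its equivalence with problem~\eqref{eq:problem} from Lemma~\ref{lem:forget}.

\subsection{Switching States and Decisions}

A delivery time $D_i$ with $d_i\ne d_{i-1}$ is a \emph{switching time}. The reformulated problem observes the system only at these times.

\textbf{State:} A \emph{switching state} consists of a label $m\to n$, with $m\ne n$, and a vector $\bd\in\mathcal K$ with $\delta_n=r_n$ and $\delta_m=(r_m+T_n)\wedge K_m$. The label records the last two modalities sent.

\textbf{Decision:} At such a state, the scheduler chooses $\theta\in\mathbb N$ and $n'\ne n$. It sends modality $n$ another $\theta$ times and then sends $n'$ once. This takes $\theta T_n+T_{n'}$ slots, costs the sum of $L$ over these slots, and ends in a switching state labeled $n\to n'$.

\textbf{Objective:} A \emph{stationary reformulated policy} assigns a decision to each switching state. The goal is to minimize the long-run cost per slot over these policies. Such a policy uses finitely many decisions, so counting or omitting an unfinished last transition does not affect its average cost.

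\subsection{Equivalence with the Original Problem}

Reformulated policies never stop switching. The equivalence is therefore stated in~\cite{zsj} under the following condition.

\begin{condition}\label{con:switch}
Some stationary policy $\pi^*$ is optimal for problem~\eqref{eq:problem} and, from some initial vector $\bd_0$, generates a schedule with infinitely many switching times.
\end{condition}

\begin{theorem}[{\cite[Theorem~1]{zsj}}]\label{thm:equivalence}
Let $M\ge2$, and assume Condition~\ref{con:switch}. Then one stationary reformulated policy is optimal for the reformulated problem from every switching state. Its average cost from each of these states equals $\Lopt(\bd)$ for every $\bd\in\mathcal K$.
\end{theorem}
\begin{proofsketch}
Follow $\pi^*$ on the switching states that it visits from $\bd_0$. By Lemma~\ref{lem:forget}, replaying its schedule from any other state leads into this set. Appendix~\ref{app:equivalence} gives the full argument.
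\end{proofsketch}

\section{Two-Modality Case: Index-Based Threshold Policy}

Let $M=2$. There are two switching states: $s_1$, labeled $2\to1$, and $s_2$, labeled $1\to2$. A decision at $s_m$ is just the number $\theta$ of additional transmissions of modality $m$. Let $c_m(\theta)$ denote its cost. In~\cite{zsj}, $c_1$ and $c_2$ are written $c_{2\to1}$ and $c_{1\to2}$.

Decision $a$ at $s_1$, followed by decision $b$ at $s_2$, sends the word $1^a2^{b+1}1$ and returns to $s_1$. Here exponents denote repetition. We call this the \emph{round} $(a,b)$. Its duration and its cost per slot are
\begin{equation}\label{eq:J}
\begin{aligned}
P(a,b)&\coloneqq(a+1)T_1+(b+1)T_2,\\
J(a,b)&\coloneqq\frac{c_1(a)+c_2(b)}{P(a,b)}.
\end{aligned}
\end{equation}
A stationary reformulated policy repeats one round. Thus, the optimal decisions are the pairs that minimize $J$.

\subsection{Optimal Decisions and the Common Threshold}

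As in~\cite[Section~V]{zsj}, let the decisions range over $\Theta\coloneqq\{0,\dots,K-1\}$. Unbounded decisions are treated in Section~\ref{sec:all}. For $\theta\in\Theta$, the \emph{index} of modality $m$ is
\begin{equation}\label{eq:index}
\gamma_m(\theta)\coloneqq\min_{j\in\Theta,\,j>\theta}
\frac{c_m(j)-c_m(\theta)}{(j-\theta)T_m},
\end{equation}
with $\gamma_m(K-1)=+\infty$. For $\beta\in\mathbb R$, let $\tau_m(\beta)$ be the smallest minimizer over $\Theta$ of
\[
u_m^\beta(\theta)\coloneqq c_m(\theta)-\theta T_m\beta,
\]
and define
\[
f(\beta)\coloneqq c_1(\tau_1(\beta))+c_2(\tau_2(\beta))
-\beta P(\tau_1(\beta),\tau_2(\beta)).
\]
Finally, the Bellman equation in the real unknowns $g,h_1,h_2$ is
\begin{equation}\label{eq:bellman}
\begin{aligned}
h_1&=\min_{a\in\Theta}\{c_1(a)-(aT_1+T_2)g+h_2\},\\
h_2&=\min_{b\in\Theta}\{c_2(b)-(T_1+bT_2)g+h_1\}.
\end{aligned}
\end{equation}
We need it only because~\cite{zsj} defines the threshold through it.

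\begin{theorem}[{\cite[Theorem~2]{zsj}}]\label{thm:main}
Eq.~\eqref{eq:bellman} has a solution, and every solution has $g=\min_{\Theta^2}J$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item For $m=1,2$ and every $\beta\in\mathbb R$,
\[
\tau_m(\beta)=\min\{\theta\in\Theta:\gamma_m(\theta)\ge\beta\}.
\]
\item The smallest optimal decisions at $s_1$ and $s_2$ are
\[
\tau_m^*=\tau_m(g)=\min\{\theta\in\Theta:\gamma_m(\theta)\ge g\}.
\]
\item The function $f$ has exactly one root, namely $g$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\emph{Assertion (i).} Clearing denominators in Eq.~\eqref{eq:index} shows that $\gamma_m(\theta)\ge\beta$ if and only if no $j>\theta$ in $\Theta$ has $u_m^\beta(j)<u_m^\beta(\theta)$. The smallest minimizer $\tau_m(\beta)$ passes this test. Every smaller $\theta$ fails it, with $j=\tau_m(\beta)$.

\emph{Assertion (iii).} By Eq.~\eqref{eq:J},
\begin{equation}\label{eq:key}
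u_1^\beta(a)+u_2^\beta(b)-(T_1+T_2)\beta
=P(a,b)\bigl(J(a,b)-\beta\bigr).
\end{equation}
The minimum of the left side over $\Theta^2$ is $f(\beta)$. Since $P>0$, the minimum of the right side has the sign of $\min_{\Theta^2}J-\beta$. Hence, $\min_{\Theta^2}J$ is the unique root of $f$. The sum of the two lines of Eq.~\eqref{eq:bellman} reads $f(g)=0$, and the first line merely fixes $h_1-h_2$. So Eq.~\eqref{eq:bellman} can be solved exactly when $g$ is this root.

\emph{Assertion (ii).} At $\beta=g$, the right side of Eq.~\eqref{eq:key} is nonnegative and vanishes exactly at the optimal pairs. These pairs are therefore the minimizers of the left side, which form the product $\arg\min u_1^g\times\arg\min u_2^g$. Its componentwise smallest element is $(\tau_1(g),\tau_2(g))$, and assertion~(i) gives the index formula.
\end{IEEEproof}

\begin{remark}
The proof applies to any real sequences $c_1,c_2$. It also explains the common threshold: in Eq.~\eqref{eq:key}, every slot is credited the same amount $\beta$, whichever modality occupies it. Since $f(\beta)$ has the sign of $g-\beta$, the threshold can be found by bisection on $[-\alpha,\alpha]$.
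\end{remark}

\subsection{Optimality Among All Policies}\label{sec:all}

It remains to compare the threshold policy with policies that randomize, use longer runs, or stop switching. If modality $m$ is sent forever, the other age saturates, and the average cost is
\[
\lambda_m\coloneqq\frac1{T_m}\sum_{t=0}^{T_m-1}
L\bigl((r_m+t)\wedge K_m;\,K_{3-m}\bigr).
\]
Here $(x;y)$ is the vector with age $x$ for modality $m$ and age $y$ for the other modality.

\begin{prop}\label{prop:all}
For $M=2$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\Lopt=\min\{g,\lambda_1,\lambda_2\}$.
\item Under Condition~\ref{con:switch}, $\Lopt=g$, and $(\tau_1^*,\tau_2^*)$ remains the smallest optimal pair when decisions range over $\mathbb N$.
\end{enumerate}
\end{prop}
\begin{proofsketch}
No round costs less per slot than the minimum in~(i), and every finite schedule becomes a sequence of rounds once $2,1$ is appended. Appendix~\ref{app:all} gives the full argument, which does not use Theorem~\ref{thm:equivalence}.
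\end{proofsketch}

By Lemma~\ref{lem:forget}, the best of the three periodic schedules in assertion~(i) is optimal from every initial AoI vector.

\section{Conclusion}

We derived the index-based threshold theorem of Zhang, Sun, and Ji from one identity for the cost of a round. Short arguments about schedules then gave their equivalence theorem and optimality among all policies, with no SMDP theory. These arguments rely on reliable deliveries and fixed transmission times. Whether similarly direct proofs exist for unreliable channels is left open.

\appendices

\section{Proof of Theorem~\ref{thm:equivalence}}\label{app:equivalence}

From any switching state, a reformulated policy generates a schedule that is feasible in problem~\eqref{eq:problem}. Its average cost is thus at least the constant $\Lopt$ of Lemma~\ref{lem:forget}. It suffices to attain this value from every switching state.

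Let $\sigma$ be the schedule of $\pi^*$ from $\bd_0$, and let $\mathcal R$ be the set of switching states on this trajectory. To each $s\in\mathcal R$, assign the decision that $\pi^*$ carries out between $s$ and the next switching time. That time exists by Condition~\ref{con:switch}, and the decision depends only on $s$ because $\pi^*$ is stationary. From any state in $\mathcal R$, these decisions reproduce a tail of the optimal trajectory, so their average cost is $\Lopt$.

Now run $\sigma$ from a switching state $s\notin\mathcal R$. Since $\sigma$ switches infinitely often, it splits into reformulated decisions. By Lemma~\ref{lem:forget}, at any switching time $D_i\ge K$ with $i\ge1$, this run has the same AoI vector as the run from $\bd_0$. It also has the same label $d_{i-1}\to d_i$. Hence, $\mathcal R$ is reachable from $s$.

Assign to $s$ the first decision of a shortest decision sequence leading to $\mathcal R$. Each such decision lowers the distance to $\mathcal R$ by one. The resulting stationary policy therefore enters $\mathcal R$ in finite time from every state and has average cost $\Lopt$.\hfill\IEEEQED

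\section{Proof of Proposition~\ref{prop:all}}\label{app:all}

Let $\rho\coloneqq\min\{g,\lambda_1,\lambda_2\}$. Each of these three numbers is the average cost of a schedule, so $\Lopt\le\rho$ and $|\rho|\le\alpha$.

We first bound the cost of a round $(a,b)\in\mathbb N^2$. Put $a'=a\wedge(K-1)$ and $b'=b\wedge(K-1)$. After $K-1$ transmissions of modality $m$ from $s_m$, the AoI vector is $(r_m;K_{3-m})$. Each further transmission of $m$ returns to this vector in $T_m$ slots, at cost $\lambda_mT_m\ge\rho T_m$. Deleting these transmissions gives
\begin{equation}\label{eq:round}
P(a,b)\bigl(J(a,b)-\rho\bigr)\ge P(a',b')\bigl(J(a',b')-\rho\bigr)\ge0,
\end{equation}
where the last step uses $J(a',b')\ge g\ge\rho$.

\textbf{Assertion (i).} By Lemma~\ref{lem:forget}, we may start at $s_1$. Fix a horizon $T$ and any realized schedule. Keep the transmissions begun before time $T$, and append $2,1$. This leaves the first $T$ slots unchanged, and the new word ends at most $2(T_1+T_2)$ slots after $T$.

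Cut the word after each occurrence of $21$. These occurrences cannot overlap, so each piece ends in $21$ and contains no other occurrence. Each piece therefore has the form $1^a2^{b+1}1$ and is a round from $s_1$ to $s_1$. By Eq.~\eqref{eq:round}, the sum of $L-\rho$ over the whole word is nonnegative. Each slot from time $T$ onward contributes at most $2\alpha$, so
\[
\sum_{t=0}^{T-1}L(\bD(t))\ge\rho T-4\alpha(T_1+T_2).
\]
This holds on every sample path of every policy. Taking expectations, dividing by $T$, and letting $T\to\infty$ gives $\Lopt\ge\rho$.

\textbf{Assertion (ii).} From $\bd_0$, the policy $\pi^*$ switches infinitely often, so it reaches $s_1$ and then completes some round $(a,b)$. Being stationary, it repeats this round forever. By assertion~(i), $J(a,b)=\rho$.

For any $(a,b)\in\mathbb N^2$ with $J(a,b)=\rho$, Eq.~\eqref{eq:round} forces $J(a',b')=g=\rho$. Thus $g=\Lopt$, and $(\tau_1^*,\tau_2^*)$ is optimal over $\mathbb N^2$. Theorem~\ref{thm:main}(ii) also gives $a\ge a'\ge\tau_1^*$ and $b\ge b'\ge\tau_2^*$, so it is the smallest optimal pair.\hfill\IEEEQED

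\end{document}
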